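\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\jx}{\langle\xi\rangle}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{Convergence and winding of the gradient flow\\ in the kernel learning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
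\maketitle

\begin{abstract}
Li and Ruan proved that the gradient flow of the population kernel learning problem approaches a stationary point along a subsequence of times. We determine which tail bounds on the input allow the subsequence to be removed, for inputs with a density in dimension $d\geq 3$. For the Gaussian kernel, and tails $e^{-\phi(r)}$ with $\phi(r)/r$ nondecreasing and $\phi(r)/r^2$ nonincreasing, the flow converges for all data if and only if $\int^\infty \sqrt{\phi(r)}\,r^{-2}dr=\infty$. For Sobolev kernels with $\gamma>2$, convergence can fail even for standard Gaussian or bounded inputs. In the counterexamples the target is real, bounded and continuous. From an open set of initial data, the flow selects a single feature whose direction rotates forever.
\end{abstract}

\section{Introduction}

\subsection{The kernel learning problem}

Let $X$ be a random vector in $V=\R^d$, let $Y$ be a square integrable random variable, and fix $\lambda>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a radial kernel $\cK(|x-x'|^2)$. Following Li and Ruan \cite{LR1,LR2}, we consider
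\[
J(U)=\min_{f\in\mathcal H}\ \frac12\E[|Y-f(UX)|^2]+\frac\lambda2\norm{f}_{\mathcal H}^2,\qquad U\in\End(V).
\]
This is a function $\cJ(\Sigma)$ of $\Sigma=U^TU$ alone. We write $Sym^2_{\geq0}$ for the cone of positive semi-definite matrices and $Sym^2_+$ for its interior. Local minimizers of $\cJ$ are called \emph{vacua}. A matrix $\Sigma=a^2\theta\theta^T$ with $|\theta|=1$ describes a model which uses the single feature $\theta\cdot X$ at the length scale $1/a$.

\subsection{The gradient flow}

Choose linear coordinates in which the covariance of $X$ is a multiple of the identity. After a constant rescaling of time, the Riemannian gradient flow of \cite{LR2} and its lift to $\End(V)$ are
\begin{equation}\label{eqn:flow}
\dot\Sigma=-2(\Sigma\, D\cJ+D\cJ\,\Sigma),\qquad \dot U=-\nabla J(U).
\end{equation}

\textbf{Assumptions.} The vector $X$ has a density, and $\E[|X|^8]<\infty$. The kernel belongs to one of the two families used as examples in \cite{LR2}, the \emph{Gaussian kernels} and the \emph{Sobolev kernels}:
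\[
\cK(r)=e^{-\beta r}\quad(\beta>0),\qquad
\cK(r)=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}e^{-s-r/(4s)}ds\quad(\gamma>2).
\]
The condition $\gamma>2$ makes $\cK''$ bounded, as \cite{LR2} requires.

Under these assumptions the flow exists for all time, and $\Sigma(t_i)$ tends to a stationary point for some sequence $t_i\to\infty$ \cite[Theorems 1.2, 1.3]{LR2}. The limit is meant to tell us which features of $X$ matter, so one would like to know that it does not depend on the sequence. This is the question of the present paper.

\subsection{Main theorems}

A \emph{tail function} is a function $\phi:(0,\infty)\to(0,\infty)$ such that $\phi(r)/r$ is nondecreasing and $\phi(r)/r^2$ is nonincreasing; we set $\phi(0)=0$. We say $X$ has \emph{$\phi$-tails} if $\E[e^{c\phi(|X|)}]<\infty$ for some $c>0$. This property does not depend on the linear coordinates. The extreme cases are the sub-exponential and the sub-Gaussian laws.

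We say the flow \emph{winds} if there is $a>0$ such that the circle
\[
\{a^2\theta\theta^T:\ \theta\in\R^2\times\{0\},\ |\theta|=1\}
\]
consists of vacua, and is the set of subsequential limits of $\Sigma(t)$ for all $\Sigma(0)$ in a nonempty open subset of $Sym^2_+$.

\begin{thm}\label{thm:Gaussian}
(See Sections \ref{sect:convergence}, \ref{sect:winding}) Fix a Gaussian kernel, any $\lambda>0$, and a tail function $\phi$. Put
\[
I(\phi)=\int_1^\infty\frac{\sqrt{\phi(r)}}{r^2}\,dr .
\]
\begin{enumerate}
\item Suppose $I(\phi)=\infty$. If $X$ has a density and $\phi$-tails, and $\E[|Y|^2]<\infty$, then every trajectory has finite length and converges. Moreover $|\Sigma(t)-\Sigma(\infty)|=O(t^{-\delta})$ for some $\delta>0$ depending on the trajectory.
\item Suppose $I(\phi)<\infty$ and $d\geq3$. Then there are an $X$ with a smooth density and $\phi$-tails, and a bounded continuous $y:V\to\R$, such that the flow for $Y=y(X)$ winds.
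\end{enumerate}
\end{thm}

\begin{eg}
Let $d\geq 3$ and $\phi(r)=r^2/\log^\kappa(e^\kappa+r)$ with $\kappa\geq0$. The flow for the Gaussian kernel converges for all data with $\phi$-tails exactly when $\kappa\leq2$. In particular sub-Gaussian tails suffice, while no bound $\E[e^{|X|^s}]<\infty$ with $s<2$ does.
\end{eg}

For Sobolev kernels, no tail condition suffices.

\begin{thm}\label{thm:Sobolev}
(See Section \ref{sect:winding}) Fix a Sobolev kernel with $\gamma>2$, any $\lambda>0$, and $d\geq3$. Let $X$ have a radial Schwartz density $p$ with $p(0)>0$; for instance $X\sim N(0,I)$, or $p$ may have compact support. Then there is a bounded continuous $y:V\to\R$ such that the flow for $Y=y(X)$ winds.
\end{thm}

Both constructions come from one theorem, which prescribes the dynamics of the feature direction. In it, $X$ has a radial Schwartz density $p$ with $p(0)>0$, and we are in one of two cases.
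\begin{itemize}
\item[(G)] The kernel is Gaussian, and $p(x)\geq ce^{-C\phi(|x|)}$ for some $c,C>0$ and a tail function with $I(\phi)<\infty$.
\item[(S)] The kernel is a Sobolev kernel with $\gamma>2$.
\end{itemize}
The theorem applies to \emph{admissible} functions on $\RP^{d-1}$ (Definition \ref{def:admissible}). In case (S) these are all the smooth functions. In case (G) they form a smaller class, depending on $\phi$, which still contains bump functions.

\begin{thm}\label{thm:universal}
(See Sections \ref{sect:rankone}, \ref{sect:prescribe}) Let $d\geq2$ and $\lambda>0$, and assume (G) or (S). There is $a>0$ with the following property. For every admissible $\psi$ and every sufficiently small $\epsilon>0$, there is a bounded continuous $y:V\to\R$ such that, for $Y=y(X)$:
\begin{enumerate}
\item The manifold $\{a^2\theta\theta^T:|\theta|=1\}\simeq\RP^{d-1}$ is invariant. On it $\cJ=\mathrm{const}+\epsilon\psi(\theta)$, and the flow is
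\begin{equation}\label{eqn:sphereflow}
\dot\theta=-\epsilon a^{-2}\nabla\psi(\theta)
\end{equation}
for the round metric. Local minimizers of $\psi$ give vacua.
\item If $|\theta_0|=1$ and $\delta=|\Sigma(0)^{1/2}-a\theta_0\theta_0^T|$ is small enough, then some solution $\theta_*$ of \eqref{eqn:sphereflow} satisfies
\[
|\theta_*(0)-\theta_0|\leq C\delta,\qquad |\Sigma(t)-a^2\theta_*(t)\theta_*(t)^T|\leq C\delta e^{-ct}.
\]
\end{enumerate}
\end{thm}

\begin{rmk}
Gradient flows with a circle of limit points are classical \cite{PdM}, and Pol\'a\v cik and Rybakowski \cite{PR} realized such behavior inside a semilinear heat equation. We follow the same general plan of realizing a given flow on an invariant manifold. The difficulty here is that we may only choose the data, while $\cJ$ depends on the data nonlinearly and through a strongly smoothing operator. The postscript compares our results with earlier work.
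\end{rmk}

\section{Background: operator formula and admissible functions}

Throughout, $c$ and $C$ are positive constants which may change from line to line, and matrices carry the Frobenius norm. Our Fourier transform is $\hat h(\omega)=\int h(x)e^{-i\omega\cdot x}dx$. For radial $h$ and $\xi\in\R$, we write $\hat h(\xi)$ for the value at $\xi\theta$, where $|\theta|=1$.

\subsection{The operator formula}

Let $\mu$ be the law of $X$, let $y(x)=\E[Y|X=x]$, and let $X'$ be an independent copy of $X$. Let $T$ be the positive operator on $L^2(\mu)$ with kernel $\cK(|U(x-x')|^2)$. The ridge regression fit is $F=T(T+\lambda)^{-1}y$, and
\begin{equation}\label{eqn:G}
\cJ(\Sigma)=\tfrac12\E[|Y|^2]-\tfrac12G(\Sigma),\qquad G(\Sigma)=\langle T(T+\lambda)^{-1}y,y\rangle .
\end{equation}
By \cite[Theorem 2.3, Proposition 2.5]{LR2}, $\cJ$ is $C^1$ on $Sym^2_{\geq0}$. With $r=y-F$, its differential is
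\begin{equation}\label{eqn:firstvariation}
D\cJ=-\frac1{2\lambda}\E\big[r(X)\overline{r(X')}\,\cK'(|U(X-X')|^2)\,(X-X')\otimes(X-X')\big].
\end{equation}
Since $\cK',\cK''$ are bounded and $\E[|X|^8]<\infty$, the map $U\mapsto T$ is $C^2$ in the Hilbert--Schmidt norm. Hence, for $Y=y(X)$, both $J\in C^2_{loc}(\End(V))$ and $D\cJ\in C^0_{loc}(Sym^2_{\geq 0})$ depend continuously on $y\in L^2(\mu)$.

\subsection{Admissible functions}\label{sect:admissible}

In case (S) put $\Omega=0$. In case (G), write $m\geq0$ uniquely as $m=R\sqrt{\phi(R)}$, and put $\Omega(m)=\phi(R)$. Then $\Omega$ is nondecreasing, and $\Omega(m)/m=\sqrt{\phi(R)}/R$ is nonincreasing. So $\Omega$ is subadditive. Since $d\log m\leq2\,d\log R$, the hypothesis $I(\phi)<\infty$ gives
\begin{equation}\label{eqn:nonquasi}
\int_1^\infty\frac{\Omega(m)}{m^2}\,dm<\infty,\qquad\text{and hence }\ \Omega(m)=o(m).
\end{equation}

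Let $D=d(d+1)/2$ and $\T=\R/2\pi\Z$. For $N\in\Z^D$, let $|N|$ be the sup norm and let $e_N(u)=e^{iN\cdot u}$. For $\Lambda>0$ put
\[
w_\Lambda(m)=(1+m)^\Lambda e^{\Lambda\Omega(m)},\qquad
\Big\|\sum_N c_Ne_N\Big\|_{\cA_\Lambda}=\sum_N|c_N|w_\Lambda(|N|).
\]
The weight is submultiplicative, so this norm defines a Banach algebra $\cA_\Lambda$ of functions on $\T^D$. Let $\cA=\bigcap_\Lambda\cA_\Lambda$. We use the same notation on $\T$. The map
\[
u(\theta)=(\theta_k\theta_l)_{k\leq l}\in[-1,1]^D\subset\T^D
\]
is a smooth embedding of $\RP^{d-1}$.

\begin{Def}\label{def:admissible}
A function $\psi$ on $\RP^{d-1}$ is \emph{admissible} if $\psi(\theta)=\Psi(u(\theta))$ for some real $\Psi\in\cA$.
\end{Def}

In case (S) we have $\cA=C^\infty(\T^D)$. The next lemma is the classical construction of bump functions by infinite convolution \cite{Ingham}.

\begin{lem}\label{lem:bump}
For every $\delta>0$ there is an even probability density $\zeta$ supported in $[-\delta,\delta]$, such that $\zeta*f\in\cA$ for every bounded $f$ on $\T$.
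\end{lem}

\begin{proof}
By \eqref{eqn:nonquasi}, $\sum_j2^{-j}\log w_1(2^{j+1})<\infty$. So we can choose integers $L_j$ with $\sum_j2^{-j}L_j<\infty$ and $L_j/\log w_1(2^{j+1})\to\infty$. Convolve $L_j$ copies of the uniform law on $[-2^{-j}e,2^{-j}e]$, for all $j\geq j_0$. The support is as small as we like when $j_0$ is large. For $2^j\leq|\xi|\leq2^{j+1}$ and $j\geq j_0$ we have $|\hat\zeta(\xi)|\leq e^{-L_j}$. Thus $w_\Lambda(|\xi|)\hat\zeta(\xi)$ is bounded for every $\Lambda$.
\end{proof}

We shall need to replace $e_N$ by a polynomial. It is important that the required degree does not depend on $\Lambda$.

\begin{lem}\label{lem:Taylor}
For every integer $n\geq15D|N|$ there is $\rho\in\cA$ such that $g=e_N-\rho$ agrees on $[-1,1]^D$ with a polynomial of degree at most $n$, and
\[
|g|\leq2,\qquad\norm{\rho}_{\cA_\Lambda}\leq C_\Lambda e^{-n}\quad\text{for every }\Lambda .
\]
\end{lem}

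\begin{proof}
Mollifying $\arcsin(\sin s)$ by Lemma \ref{lem:bump} gives a function $\iota\in\cA$ on $\T$ with $\iota(s)=s$ on $[-1,1]$ and $|\iota|\leq\pi/2$.

A trigonometric polynomial $Q$ of degree $m$ satisfies
\[
\|Q^k\|_{\cA_\Lambda}\leq(2km+1)w_\Lambda(km)\norm{Q}_\infty^k .
\]
By \eqref{eqn:nonquasi}, its spectral radius is therefore $\norm Q_\infty$. The spectral radius in a commutative Banach algebra is subadditive and bounded by the norm. Approximating $\iota$ by such $Q$, we see that $\iota$ has spectral radius at most $\pi/2<2$. Hence $\|\iota^k\|_{\cA_\Lambda}\leq C_\Lambda2^k$.

Now take
\[
\rho(u)=\sum_{k>n}\frac1{k!}\Big(i\sum_{l=1}^DN_l\,\iota(u_l)\Big)^k .
\]
On the cube, $g$ is a Taylor polynomial of $e_N$. For $k>n$ we have $(2D|N|)^k/k!\leq(2e/15)^k\leq e^{-k}$. Expanding into monomials, the $k$-th term has sup norm at most $e^{-k}$ and $\cA_\Lambda$-norm at most $C_\Lambda^De^{-k}$. Summing over $k$ gives both bounds.
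\end{proof}

\section{Convergence for light tails}\label{sect:convergence}

We prove the first part of Theorem \ref{thm:Gaussian} by showing that $J$ is quasianalytic. We use the following form of the {\L}ojasiewicz inequality.

\begin{thm}\label{thm:BM}
(Bierstone--Milman \cite[Section 6]{BM}) Let $m_n>0$ be a log-convex sequence with
\[
\sup_{n\geq 1}\Big(\frac{m_{n+1}}{m_n}\Big)^{1/n}<\infty,\qquad\sum_{n\geq1}\frac{m_{n-1}}{n\,m_n}=\infty .
\]
Let $f$ be a real smooth function near $x_0$ whose partial derivatives of order $n$ are bounded by $C^{n+1}n!\,m_n$, for every $n$. Then $|\nabla f|\geq c|f-f(x_0)|^{1-\delta}$ near $x_0$, for some $c>0$ and $0<\delta<1/2$.
\end{thm}

Replacing $\phi$ by a constant multiple, we may assume $\E[e^{\phi(|X|)}]<\infty$. Put
\[
r_n=\phi^{-1}(n),\qquad m_0=1,\qquad m_n=\prod_{j=1}^n\frac{r_j}{\sqrt j}.
\]
Since $\phi$ is a tail function, $r_n/\sqrt n$ is nondecreasing and $r_n/n$ is nonincreasing. Thus $m_n$ is log-convex, and it satisfies the first condition of Theorem \ref{thm:BM}. Moreover
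\begin{equation}\label{eqn:mn}
m_jm_k\leq m_{j+k},\qquad m_n\geq(r_n/n)^n\sqrt{n!}\geq e^{-n/2}(r_n/\sqrt n)^n .
\end{equation}
The second condition reads $\sum_n1/(\sqrt n\,r_n)=\infty$. It follows from $I(\phi)=\infty$, because Fubini's theorem gives
\[
\int_1^\infty\frac{ds}{\sqrt s\,\phi^{-1}(s)}=2\int_{r_1}^\infty\frac{\sqrt{\phi(r)}-1}{r^2}\,dr .
\]

\begin{lem}
For the Gaussian kernel, $J$ is smooth on $\End(V)$, and its partial derivatives of order $n$ are bounded by $C^{n+1}n!\,m_n$.
\end{lem}

\begin{proof}
Let $|H|\leq1$ and $z\in V\setminus\{0\}$. The entire extension of $s\mapsto e^{-\beta|(U+sH)z|^2}$ is bounded by $e^{\beta|s|^2|z|^2}$. Cauchy's estimate on the circle $|s|=\sqrt n/|z|$ gives
\[
\tfrac1{n!}\big|\partial_H^ne^{-\beta|Uz|^2}\big|\leq e^{\beta n}(|z|/\sqrt n)^n .
\]
For $s\geq1$ we have $\phi(sr_n)\geq sn\geq2n\log s$. Hence $r^{2n}\leq r_n^{2n}e^{\phi(r)}$ for all $r$, and $\E[|X-X'|^{2n}]\leq C^nr_n^{2n}$. So $U\mapsto T$ is smooth in the Hilbert--Schmidt norm, and \eqref{eqn:mn} shows that $T_n=\partial_H^nT/n!$ satisfies $\norm{T_n}\leq C^nm_n$.

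The resolvent $Q=(T+\lambda)^{-1}$ has norm at most $1/\lambda$, and
\[
\frac1{n!}\partial_H^nQ=\sum_{k\geq1}\ \sum_{\substack{n_1+\dots+n_k=n\\ n_l\geq1}}(-1)^kQT_{n_1}Q\cdots T_{n_k}Q .
\]
There are $2^{n-1}$ terms, and each has norm at most $C^nm_n$ by \eqref{eqn:mn}. Finally $J=\mathrm{const}+\frac\lambda2\langle Qy,y\rangle$. Passing to mixed derivatives by polarization costs a factor at most $e^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Gaussian}, part 1]
If $G(\Sigma(0))=0$, then $U(0)$ maximizes $J$ and the trajectory is constant. Otherwise $G$ stays above a positive constant along the flow. On the other hand $G\to0$ as $|U|\to\infty$. Indeed, if $|U_n|\to\infty$ and $U_n/|U_n|$ converges, then $|U_n(X-X')|\to\infty$ almost surely, so $T\to0$ in the Hilbert--Schmidt norm. Thus $U(t)$ is bounded, and it has a limit point $U_\infty$.

The rest is the argument of {\L}ojasiewicz \cite{Loj}. The function $\Delta(t)=J(U(t))-J(U_\infty)$ decreases to zero. We may assume it is positive, since otherwise the trajectory is eventually constant. While $U(t)$ lies in the neighborhood of $U_\infty$ given by Theorem \ref{thm:BM},
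\[
-\frac d{dt}\Delta^\delta=\delta\Delta^{\delta-1}|\nabla J|^2\geq c\delta|\dot U| .
\]
Once $U(t)$ comes close enough to $U_\infty$, it therefore cannot leave this neighborhood, and its remaining length is at most $C\Delta(t)^\delta$. Finally $\dot\Delta\leq-c\Delta^{2-2\delta}$ gives $\Delta=O(t^{-1/(1-2\delta)})$.
\end{proof}

\begin{rmk}
Both families of kernels extend to bounded holomorphic functions on $\re r>0$. Hence $J$ is real analytic near every invertible $U$, whatever the tails of $X$. By the same argument, a trajectory with a limit point in $Sym^2_+$ converges. So convergence can only fail when the flow discards variables.
\end{rmk}

\section{The flow near the rank one stratum}\label{sect:rankone}

From now on we assume (G) or (S), and $Y=y(X)$ is real.

\subsection{Reduction to one dimension}

Write $\cK(a^2z^2)=\int_\R k_a(\xi)e^{i\xi z}d\xi$, so that $k_a$ is a probability density. We have $a\partial_ak_a=(\ell_0+\ell(\xi))k_a$, where
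\[
\begin{array}{llll}
\text{(G)}&k_a\propto a^{-1}e^{-\xi^2/(4\beta a^2)},&\ell_0=-1,&\ell=\xi^2/(2\beta a^2),\\[3pt]
\text{(S)}&k_a\propto a^{2\gamma}(a^2+\xi^2)^{-\gamma-1/2},&\ell_0=2\gamma,&\ell=-(2\gamma+1)a^2/(a^2+\xi^2).
\end{array}
\]
Put $\nu=2$ in case (G) and $\nu=-2$ in case (S). In both cases $\ell$ is strictly increasing in $|\xi|$, and asymptotic to a nonzero multiple of $|\xi|^\nu$.

Let $P$ be convolution with $\hat p$ on $\R$. It is a bounded positive operator on $L^2(\R)$. For $\Sigma=a^2\theta\theta^T$, define $\mathcal R:L^2(\mu)\to L^2(\R)$ by $\mathcal Rf(\xi)=k_a(\xi)^{1/2}\widehat{fp}(\xi\theta)$. Then $T=\mathcal R^*\mathcal R$ and $\mathcal R\mathcal R^*=k_a^{1/2}Pk_a^{1/2}$. Hence $F=\mathcal R^*(\lambda+\mathcal R\mathcal R^*)^{-1}\mathcal Ry$. In terms of the \emph{profile} $\chi_\theta(\xi)=\widehat{yp}(\xi\theta)$, we obtain
\begin{equation}\label{eqn:rankone}
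G(a^2\theta\theta^T)=\int_\R(S_a\chi_\theta)\overline{\chi_\theta},\qquad
\norm F_\infty\leq\frac1\lambda\Big(\int_\R k_a|\chi_\theta|^2\Big)^{1/2},
\end{equation}
where
\[
S_a=k_a^{1/2}(\lambda+k_a^{1/2}Pk_a^{1/2})^{-1}k_a^{1/2}=k_a(\lambda+Pk_a)^{-1}.
\]
The operator $S_a$ is real and symmetric, and does not depend on $\theta$.

Put $S^0=S_a$ and $S^1=(a\partial_a-\ell_0)S_a$. The identity $S_a(\lambda+Pk_a)=k_a$ and its derivative in $a$ read
\begin{equation}\label{eqn:resolvent}
\lambda S^0=k_a-S^0Pk_a,\qquad\lambda S^1=\ell k_a-S^1Pk_a-S^0P(\ell_0+\ell)k_a .
\end{equation}
Let $\jx=(1+\xi^2)^{1/2}$, and let $B_q$ be the space of continuous functions with finite norm $\sup\jx^q|\chi|$.

\begin{lem}\label{lem:pointwise}
Let $q\geq1$, $\alpha\in\{0,1\}$ and $\chi\in B_q$. Then
\[
|S^\alpha\chi|\leq C\norm\chi_{B_q}k_a\jx^{\alpha\nu-q},\qquad
\lambda S^\alpha\chi=\ell^\alpha k_a\chi+O(k_a\jx^{\alpha\nu-q-1}).
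\]
\end{lem}

\begin{proof}
We have $k_a,\ell k_a\in B_3$, and $\hat p$ is a Schwartz function. So $Pk_a$ and $P\ell k_a$ map $B_s$ to $B_{s+3}$ for every $s\geq0$.

The operator $A=\lambda+Pk_a$ has the inverse $\lambda^{-1}(1-PS_a)$ on $L^2$. If $f=A^{-1}\chi$, then $k_af\in L^1$. Thus the equation $\lambda f=\chi-Pk_af$ shows $f\in B_0$, and iterating it shows $f\in B_q$. So $A^{-1}$ is bounded on $B_q$ for every $q\geq1$. The first claim now follows from
\[
S^0=k_aA^{-1},\qquad S^1=\ell k_aA^{-1}-k_aA^{-1}P(\ell_0+\ell)k_aA^{-1},
\]
since $\nu\geq-2$. For the second, apply the first claim with $q+3$ to the terms of \eqref{eqn:resolvent} which contain $P$.
\end{proof}

\subsection{A rotationally invariant target}

\begin{lem}\label{lem:profile}
There is a real radial $\eta\in C_c^\infty(V)$ such that $\Xi(\xi)=\xi^2\hat\eta(\xi)$ has the following properties. We have $0\leq\Xi\leq1$, with $\Xi=1$ exactly at $\pm1$. The function $M(a)=\int k_a\Xi^2$ has a nondegenerate local maximum.
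\end{lem}

\begin{proof}
First consider $\Xi=\xi^2e^{1-\xi^2}$. Then $M(a)=\int k_1(\xi)\Xi(a\xi)^2d\xi$ tends to zero as $a\to0$ and as $a\to\infty$, so it has a maximum. Also $aM'=4\int k_a(1-\xi^2)\Xi^2$. At the maximum this integral vanishes, and so
\[
(a\partial_a)^2M=4\int k_a\,(\ell(\xi)-\ell(1))(1-\xi^2)\,\Xi^2<0 .
\]
Here $\eta$ is the convolution square of a Gaussian. Cut off the latter far from the origin. This keeps $\hat\eta\geq0$, and changes $\Xi$ by a small amount in the Schwartz topology. The nondegenerate maximum of $M$ persists, and so does the unique maximum of $\Xi$ on $(0,\infty)$. Rescaling the variable and the amplitude restores the normalization.
\end{proof}

We fix this $\eta$, and choose $b$ so that it is supported in the ball of radius $b$. The next proposition produces a whole projective space of rank one vacua. A narrow bump in the target fixes the length scale, and a constant term makes the flow suppress all directions but one.

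\begin{prop}\label{prop:base}
There are $a>0$ and a real, radial, bounded continuous target $y_0$ such that for all $\theta$:
\begin{enumerate}
\item The function $s\mapsto G(s^2\theta\theta^T)$ has a nondegenerate local maximum at $s=a$.
\item The form $D\cJ(a^2\theta\theta^T)$ is positive definite on $\theta^\perp$.
\item The profile $\chi_*=\widehat{y_0p}$ is asymptotic to a nonzero multiple of $|\xi|^{-d-1}$.
\end{enumerate}
\end{prop}

\begin{proof}
For large $L$, the function $h_L(x)=-L^d(\Delta\eta)(Lx)$ is supported where $p>0$. Take $y=1+L^{-1/4}h_L/p$, whose profile is $\hat p+L^{-1/4}\Xi(\cdot/L)$. Rescaling $\xi$ by $L$ in \eqref{eqn:rankone}, we get
\[
G(L^2s^2\theta\theta^T)=\langle k_s(\lambda+P_Lk_s)^{-1}\tilde\chi,\tilde\chi\rangle_{L^2(\R)},\qquad\tilde\chi=\hat p(L\,\cdot)+L^{-1/4}\Xi .
\]
Here $P_L$ is convolution with $\hat p(L\,\cdot)$, so $\norm{P_L}=O(1/L)$. Also $L^{1/4}\tilde\chi\to\Xi$ in $L^2$. Therefore $\lambda L^{1/2}G(L^2s^2\theta\theta^T)\to M(s)$ in $C^2_{loc}(0,\infty)$. This gives (1), at some $a$ comparable to $L$. At this $a$, the bound in \eqref{eqn:rankone} gives $\norm F_\infty=O(L^{-1/4})$.

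Let $v\perp\theta$ be a unit vector, and put $\varrho=(1-F)p+L^{-1/4}h_L$. Since $\cK'<0$, formula \eqref{eqn:firstvariation} becomes
\[
2\lambda D\cJ(v,v)=\iint\varrho(x)\varrho(x')\,\big|\cK'\big(a^2(\theta\cdot(x-x'))^2\big)\big|\,(v\cdot(x-x'))^2\,dx\,dx' .
\]
We expand the product $\varrho(x)\varrho(x')$.
\begin{itemize}
\item The term with two factors $(1-F)p$ has a nonnegative integrand. Restricting to $x,x'$ in a fixed small ball with $|\theta\cdot(x-x')|\leq1/a$, we see that it is at least $c/L$.
\item The cross terms are $O(L^{-5/4})$. This is because $\norm{h_L}_{L^1}$ is constant, the marginal of $(1+|x|^2)p$ in the direction $\theta$ is bounded, and $\int|\cK'(a^2z^2)|dz=O(1/L)$.
\item The last term is $O(L^{-5/2})$, because $|x-x'|\leq2b/L$ on its support.
\end{itemize}
This proves (2) for large $L$.

Finally fix $L$, and add $\delta|x|\eta_1(x)/p(x)$ to $y$. Here $\eta_1$ is a smooth radial cutoff, equal to one near the origin, with compact support in $\{p>0\}$. For small $\delta>0$, properties (1) and (2) persist at a nearby value of $a$. The Fourier transform of $|x|\eta_1$ is a nonzero multiple of $|\xi|^{-d-1}$ at infinity, up to a rapidly decreasing error. The rest of the profile is a Schwartz function, so (3) holds.
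\end{proof}

We fix $a$ and $y_0$. Let $G_0$ be the value of $G(a^2\theta\theta^T)$ for the target $y_0$.

\subsection{Attraction to the projective space}

Theorem \ref{thm:universal} reduces to the following statement, which we prove in Section \ref{sect:prescribe}.

\begin{prop}\label{prop:prescribe}
For admissible $\psi$ and small $\epsilon$, there is a real bounded continuous $y$ with $\norm{y-y_0}_\infty=O(\epsilon)$, such that for all $\theta$,
\[
G(a^2\theta\theta^T)=G_0-2\epsilon\psi(\theta),\qquad\partial_sG(s^2\theta\theta^T)|_{s=a}=0 .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Consider the compact manifold $\mathcal M=\{a\,v\theta^T:|v|=|\theta|=1\}\subset\End(V)$. Its metric is $a^2(|dv|^2+|d\theta|^2)$. Its normal vectors at $av\theta^T$ are $Z=sv\theta^T+B$, with $B\theta=0$ and $B^Tv=0$. For $U=av\theta^T+Z$ we have
\begin{equation}\label{eqn:normal}
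U^TU=(a+s)^2\theta\theta^T+B^TB .
\end{equation}
For the target $y_0$, this gives
\[
J(U)=\cJ((a+s)^2\theta\theta^T)+\Tr\big(B\,D\cJ(a^2\theta\theta^T)\,B^T\big)+o(|Z|^2).
\]
By Proposition \ref{prop:base}, the Hessian of $J$ is positive definite on the normal spaces.

Now take the target $y$ of Proposition \ref{prop:prescribe}. By continuity, $\nabla^2J(Z,Z)\geq c|Z|^2$ along each normal segment in a tubular neighborhood of $\mathcal M$. The neighborhood and $c$ do not depend on small $\epsilon$. By \eqref{eqn:normal} and Proposition \ref{prop:prescribe}, $\nabla J$ is tangent to $\mathcal M$ along $\mathcal M$, and there $J=\mathrm{const}+\epsilon\psi(\theta)$. So $\mathcal M$ is invariant and carries the flow \eqref{eqn:sphereflow}.

Let $\Pi$ be the nearest point projection to $\mathcal M$, and write $U=\Pi(U)+Z$. Then $J(U)\geq J(\Pi(U))$ in the tubular neighborhood. Applying this to $U=\Sigma^{1/2}$ shows that local minimizers of $\psi$ give vacua. This proves (1).

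For (2), start from $U(0)=\Sigma(0)^{1/2}$. We have
\[
\frac d{dt}\frac{|Z|^2}2=-\langle\nabla J(U),Z\rangle\leq-c|Z|^2,\qquad
\frac d{dt}\Pi(U)=-\nabla J(\Pi(U))+O(|Z|).
\]
Hence $|Z|\leq\delta e^{-ct}$. Writing $\Pi(U(t))=av(t)\theta(t)^T$ with $\theta(0)=\theta_0+O(\delta)$, we get
\[
\dot\theta=-\epsilon a^{-2}\nabla\psi(\theta)+O(\delta e^{-ct}).
\]
The flow $\Phi_t$ of \eqref{eqn:sphereflow} satisfies $\norm{D\Phi_t}\leq e^{C\epsilon|t|}$. So the curve $\Phi_{-t}(\theta(t))$ has speed $O(\delta e^{-(c-C\epsilon)t})$. For small $\epsilon$ it converges to a point $\theta_*(0)=\theta_0+O(\delta)$. Applying $\Phi_t$ gives $|\theta(t)-\Phi_t(\theta_*(0))|=O(\delta e^{-(c-2C\epsilon)t})$, which proves (2).
\end{proof}

\section{Prescribing the functional}\label{sect:prescribe}

We now prove Proposition \ref{prop:prescribe}. Put $q=d+1$. For $\alpha\in\{0,1\}$, define the symmetric complex bilinear form
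\[
\Gamma^\alpha(\chi,\chi')=\int_\R(S^\alpha\chi)\chi' .
\]
For a real profile, $\Gamma^0(\chi_\theta,\chi_\theta)=G$ and $\Gamma^1(\chi_\theta,\chi_\theta)=(a\partial_a-\ell_0)G$ at $a^2\theta\theta^T$. We must prescribe these two functions of $\theta$.

To create the angular frequency $N$, we add to $\chi_*$ a wave packet which interacts with the slowly decaying tail of $\chi_*$. In case (G) this packet must be amplified by a factor of the form $e^{C\Omega(|N|)}$. The quadratic terms inherit this loss, and the weight $w_\Lambda$ does not absorb it at the sum $N+N'$ of two comparable frequencies. We therefore arrange that large interactions only occur at differences $N-N'$, with $N$ and $N'$ in a common orthant.

\subsection{Wave packets}

In case (G) put $\sigma(m)=\sqrt{\Omega(m)}$. In case (S) put $\sigma(m)=m/R$, where $R$ is so small that $p>0$ on the closed ball of radius $4bR$. In both cases $\log\sigma$ has slope between $1/3$ and $1$ as a function of $\log m$. Define
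\[
n_j=8^j,\qquad s_j=\sigma(n_j),\qquad R_j=n_j/s_j,\qquad E_j=n_je^{\Omega(n_j)} .
\]
Then $2\leq s_{j+1}/s_j\leq8$, $s_j\leq Cn_j$, and $E_j=e^{o(n_j)}$. In case (G) we also have $s_j^2=\phi(R_j)=\Omega(n_j)$. The packet at scale $j$ is
\[
\chi_j(\xi)=Z_j^{-1}\,\Xi(\xi/s_j)^{n_j}\big(1+i\sqrt2\cos(3bR_j\xi)\big),
\]
where $Z_j=\int k_a\jx^{-q}\,\Xi(\xi/s_j)^{n_j}d\xi$.

\begin{lem}\label{lem:packets}
There are $C_0\geq 2$ and nonzero real numbers $\kappa_0,\kappa_1$ such that the following hold for all sufficiently large $l\leq j$ and for $\alpha\in\{0,1\}$.
\begin{enumerate}
\item Let $g$ be a polynomial of degree at most $n_j$ with $|g(u(\theta))|\leq2$. There is an even $h\in C_c^\infty(\{p>0\})$ with $\hat h(\xi\theta)=g(u(\theta))\chi_j(\xi)$, and
\[
\norm{h/p}_\infty+\norm{\chi_j}_{B_q}\leq E_j^{C_0}.
\]
\item As $j\to\infty$, $\Gamma^\alpha(\chi_*,\chi_j)=s_j^{\alpha\nu}(\kappa_\alpha z_j+o(1))$, where $1\leq|z_j|\leq\sqrt3$ and $z_j$ does not depend on $\alpha$.
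\item $|\Gamma^\alpha(\overline{\chi_j},\chi_j)|\leq s_j^{\alpha\nu}E_j^{C_0}$.
\item $|\Gamma^\alpha(\chi_l,\chi_j)|\leq s_j^{\alpha\nu}n_l^{C_0}$. If $l<j$, the same bound holds for $\Gamma^\alpha(\overline{\chi_l},\chi_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
On the interval $|\xi/s_j-1|\leq1/n_j$ we have $\Xi(\xi/s_j)^{n_j}\geq c$ and $k_a\jx^{-q}\geq E_j^{-C}$. Hence $Z_j^{-1}\leq E_j^C=e^{o(n_j)}$. Since $\Xi(\xi/s_j)\leq C_Ms_j^M\jx^{-M}$ for every $M\geq0$, we get $\norm{\chi_j}_{B_q}\leq E_j^C$.

Away from $\pm1$, the function $\Xi$ is bounded by a constant less than one. So for every $\delta,M>0$ there is $c>0$ such that for large $j$,
\begin{equation}\label{eqn:concentration}
|\chi_j(\xi)|\leq e^{-cn_j}\jx^{-M}\qquad\text{when }\big||\xi|/s_j-1\big|\geq\delta .
\end{equation}
Together with the definition of $Z_j$, this gives for each fixed real $M$,
\begin{equation}\label{eqn:moments}
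\int k_a\jx^{M-q}|\chi_j|\leq C_Ms_j^M .
\end{equation}
By Lemma \ref{lem:pointwise} it follows that
\begin{equation}\label{eqn:crude}
|\Gamma^\alpha(\chi,\chi_j)|\leq Cs_j^{\alpha\nu}\norm\chi_{B_q}.
\end{equation}
This proves (3). It also proves (4) in case (S), where $E_l=n_l$.

\emph{Proof of (1).} The function $g(u(\omega/|\omega|))|\omega|^{2n_j}$ is an even polynomial in $\omega$. The function $\hat\eta(\omega/s_j)^{n_j}$ is the transform of a smooth function supported in the ball of radius $bR_j$. The multiplier $\cos(3bR_j|\omega|)$ enlarges supports by at most $3bR_j$, by finite propagation speed for the wave equation. So $h$ is smooth and supported in the ball of radius $4bR_j$. On this ball $p\geq E_j^{-C}$; in case (G) this uses $\phi(4bR_j)\leq C\phi(R_j)$. Finally $\norm h_\infty\leq\|\hat h\|_{L^1}\leq CZ_j^{-1}s_j^d$.

\emph{Proof of (2).} By Lemma \ref{lem:pointwise} and Proposition \ref{prop:base}(3),
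\[
S^\alpha\chi_*=(\kappa_\alpha+o(1))\,k_a\jx^{\alpha\nu-q}\qquad\text{as }|\xi|\to\infty,
\]
with $\kappa_\alpha\neq0$. Using \eqref{eqn:concentration} with arbitrarily small $\delta$, we obtain (2) with $z_j=\int k_a\jx^{-q}\chi_j$. This number has real part $1$ and modulus at most $\sqrt3$.

\emph{Proof of (4) in case (G).} Let $\chi$ be $\chi_l$ or $\overline{\chi_l}$. Since $\hat p$ is a Schwartz function, $\norm{Pf}_{B_q}\leq C\int\jx^q|f|$. By \eqref{eqn:moments}, both $Pk_a\chi$ and $P\ell k_a\chi$ have $B_q$-norm at most $n_l^C$. As $\nu>0$, formulas \eqref{eqn:resolvent} and \eqref{eqn:crude} yield
\[
\lambda\Gamma^\alpha(\chi,\chi_j)=\int\ell^\alpha k_a\,\chi\chi_j+O(s_j^{\alpha\nu}n_l^C).
\]
It remains to bound the integral.

Suppose $l<j$. The set $\{\frac34s_j\leq|\xi|\leq\frac54s_j\}$ is disjoint from the corresponding set for $l$, because $s_j\geq2s_l$. On it $|\chi|\leq\jx^{-q}$ by \eqref{eqn:concentration}, so it contributes $O(s_j^{\alpha\nu})$ by \eqref{eqn:moments}. Outside it, $|\chi\chi_j|\leq E_l^Ce^{-cn_j}\leq1$, so the contribution is $O(1)$.

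Suppose $l=j$ and $\chi=\chi_j$. With $\tau=3bR_j$, we have
\[
(1+i\sqrt2\cos\tau\xi)^2=-\cos2\tau\xi+2\sqrt2\,i\cos\tau\xi ,
\]
which has no constant term. The function $\Xi$ is the one-dimensional Fourier transform of a marginal of $-\Delta\eta$, supported in $[-b,b]$. Hence $\Xi(\xi/s_j)^{2n_j}=\hat f(\xi)$, where $f$ is supported in $[-2bR_j,2bR_j]$ and $|f|\leq Cs_j$. For $|\tau'|\geq3bR_j$,
\[
\int\ell^\alpha k_a\hat f\,e^{i\tau'\xi}d\xi
=\int f(z)\,(a\partial_a-\ell_0)^\alpha e^{-\beta a^2(\tau'-z)^2}dz=O(s_je^{-cR_j^2}).
\]
Now $Z_j^{-2}\leq n_j^Ce^{Cs_j^2}$, and $s_j/R_j=\Omega(n_j)/n_j\to0$. Therefore $|\int\ell^\alpha k_a\chi_j^2|\leq n_j^C$ for large $j$.
\end{proof}

\subsection{The linear problem}

\emph{Assignment of scales.} Let $\mathcal N\subset\Z^D$ contain exactly one element of each set $\{N,-N\}$. Number the closed orthants from $0$ to $2^D-1$, and let $o(N)$ be the number of one that contains $N$. Given a large $j_*$, let $j(N)$ be the least $j\geq j_*$ with
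\[
j\equiv2\,o(N)\pmod{2^{D+1}},\qquad n_j\geq15D|N| .
\]
We assign to $N$ the two scales $j(N)$ and $j(N)+1$. Sums over $(N,j)$ will run over these pairs. By construction, \emph{frequencies which share a scale lie in a common closed orthant}.

For all but finitely many pairs we have $n_j\leq C_D|N|$, where $C_D\geq1$ depends only on $D$. We fix $\Lambda=C_0C_D$, which does not depend on $j_*$, and write $w=w_\Lambda$. Since $\Omega(C_Dm)\leq C_D\Omega(m)$, all pairs satisfy
\begin{equation}\label{eqn:comparable}
n_j\asymp1+|N|,\qquad s_j\asymp\sigma(1+|N|),\qquad E_j^{C_0}\leq Cw(|N|),
\end{equation}
with constants depending on $j_*$. Let $g_{N,j}=e_N-\rho_{N,j}$ be given by Lemma \ref{lem:Taylor} with $n=n_j$. Let $h_{N,j}$ be the corresponding function in Lemma \ref{lem:packets}(1).

\emph{The function space.} Define
\[
W_\alpha(m)=w(m)\,\sigma(1+m)^{-\alpha\nu},\qquad
\Big\|\sum_Nc_Ne_N\Big\|_{(\alpha)}=\sum_N|c_N|W_\alpha(|N|).
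\]
Since $\Lambda\geq2$, both weights are nondecreasing. Subadditivity of $\Omega$ gives
\begin{equation}\label{eqn:weight}
W_\alpha(m+m')\leq W_\alpha(m)\,e^{\Lambda\Omega(m')}\Big(1+\frac{m'}{1+m}\Big)^{\Lambda+2}.
\end{equation}
In particular
\begin{equation}\label{eqn:module}
\norm{e_Ng}_{(\alpha)}\leq W_\alpha(|N|)\norm g_{\cA_{\Lambda+2}} .
\end{equation}
Let $\mathcal F$ be the real Banach space of pairs $f=(f^0,f^1)$ of real functions on $\T^D$, with norm $\|f^0\|_{(0)}+\|f^1\|_{(1)}$. Write $f^\alpha=\re\sum_{N\in\mathcal N}f^\alpha_Ne_N$ with $f_0^\alpha$ real. Then $\norm{f^\alpha}_{(\alpha)}=\sum_{\mathcal N}|f_N^\alpha|W_\alpha(|N|)$.

\emph{The perturbation.} Given $f\in\mathcal F$, define complex numbers $c_{N,j}$ by the $2\times2$ systems
\begin{equation}\label{eqn:system}
2\sum_{j=j(N)}^{j(N)+1}c_{N,j}\,\Gamma^\alpha(\chi_*,\chi_j)=f_N^\alpha,\qquad\alpha=0,1 .
\end{equation}
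Put $j=j(N)$ and divide row $\alpha$ by $2s_j^{\alpha\nu}$. By Lemma \ref{lem:packets}(2), the matrix then has bounded entries and determinant
\[
\kappa_0\kappa_1z_jz_{j+1}\big((s_{j+1}/s_j)^\nu-1\big)+o(1).
\]
For large $j_*$ this is bounded away from zero. So for both scales,
\begin{equation}\label{eqn:coefficients}
|c_{N,j}|\leq C(|f_N^0|+s_j^{-\nu}|f_N^1|),
\end{equation}
with $C$ independent of $j_*$.

Define a linear operator $\mathcal E$ on $\mathcal F$ by
\[
(\mathcal Ef)^\alpha=-2\re\sum_{N,j}c_{N,j}\,\Gamma^\alpha(\chi_*,\chi_j)\,\rho_{N,j}.
\]
By \eqref{eqn:module}, \eqref{eqn:coefficients} and Lemma \ref{lem:Taylor}, we have $\norm{\mathcal E}\leq C\sup_{j\geq j_*}s_j^2e^{-n_j}$, again with $C$ independent of $j_*$. We now fix $j_*$ so that $\norm{\mathcal E}\leq1/2$. From here on constants may depend on $j_*$.

By \eqref{eqn:comparable} and \eqref{eqn:coefficients},
\begin{equation}\label{eqn:summable}
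\sum_{N,j}|c_{N,j}|\,w(|N|)\leq C\norm f_{\mathcal F}.
\end{equation}
By Lemma \ref{lem:packets}(1) and \eqref{eqn:comparable}, the series
\[
y_f=y_0+\re\sum_{N,j}c_{N,j}\,h_{N,j}/p
\]
converges uniformly. So $y_f$ is real, bounded and continuous, and $\norm{y_f-y_0}_\infty\leq C\norm f_{\mathcal F}$. Since the $h_{N,j}$ are even, its profile is
\[
\chi_\theta=\chi_*+\re\sum_{N,j}c_{N,j}\,g_{N,j}(u(\theta))\,\chi_j ,
\]
with absolute convergence in $B_q$. Expanding and using \eqref{eqn:system}, we find
\begin{equation}\label{eqn:expansion}
\Gamma^\alpha(\chi_\theta,\chi_\theta)=\Gamma^\alpha(\chi_*,\chi_*)+\big(f+\mathcal Ef+\mathcal Q(f)\big)^\alpha(u(\theta)),
\end{equation}
where
\[
\begin{split}
\mathcal Q(f)^\alpha=\frac12\re\sum_{N,j}\sum_{N',l}\Big(&c_{N,j}c_{N',l}\,\Gamma^\alpha(\chi_l,\chi_j)\,g_{N,j}g_{N',l}\\
&+c_{N,j}\overline{c_{N',l}}\,\Gamma^\alpha(\overline{\chi_l},\chi_j)\,g_{N,j}\overline{g_{N',l}}\Big).
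\end{split}
\]

\subsection{The quadratic term}

\begin{lem}\label{lem:quadratic}
The map $\mathcal Q$ is the restriction to the diagonal of a bounded real bilinear map $\mathcal F\times\mathcal F\to\mathcal F$.
\end{lem}

\begin{proof}
Let $\#$ denote either the identity or complex conjugation. By \eqref{eqn:summable}, it is enough to prove
\begin{equation}\label{eqn:goal}
|\Gamma^\alpha(\chi_l^\#,\chi_j)|\ \|g_{N,j}\,g_{N',l}^\#\|_{(\alpha)}\leq Cw(|N|)\,w(|N'|).
\end{equation}
By symmetry we may assume $l\leq j$. Then \eqref{eqn:comparable} gives $|N'|\leq C(1+|N|)$ and $s_j^{\alpha\nu}W_\alpha(|N|)\asymp w(|N|)$. We split
\[
g_{N,j}\,g_{N',l}^\#=e_{N\pm N'}-\big(e_N\,\rho_{N',l}^\#+\rho_{N,j}\,g_{N',l}^\#\big).
\]

\emph{The remainder.} By \eqref{eqn:module} and Lemma \ref{lem:Taylor}, the bracket has norm at most
\[
CW_\alpha(|N|)+Ce^{-n_j}w_{\Lambda+2}(n_j)\leq CW_\alpha(|N|).
\]
Here we used $|N'|\leq n_j$ and $\Omega(m)=o(m)$. In all cases Lemma \ref{lem:packets} and \eqref{eqn:comparable} give
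\begin{equation}\label{eqn:allcases}
|\Gamma^\alpha(\chi_l^\#,\chi_j)|\leq s_j^{\alpha\nu}E_l^{C_0}\leq Cs_j^{\alpha\nu}w(|N'|).
\end{equation}
So the remainder satisfies \eqref{eqn:goal}.

\emph{The main term, when $l=j$ and $\#$ is conjugation.} By symmetry we may also assume $|N'|\leq|N|$. Since $N$ and $N'$ lie in a common closed orthant, $|N-N'|\leq|N|$. Thus $\norm{e_{N-N'}}_{(\alpha)}\leq W_\alpha(|N|)$, and \eqref{eqn:allcases} again suffices.

\emph{The main term, in the other cases.} Now Lemma \ref{lem:packets}(4) applies. By \eqref{eqn:weight} and $|N'|\leq C(1+|N|)$,
\[
|\Gamma^\alpha(\chi_l^\#,\chi_j)|\,\norm{e_{N\pm N'}}_{(\alpha)}\leq Cs_j^{\alpha\nu}W_\alpha(|N|)\ n_l^{C_0}e^{\Lambda\Omega(|N'|)}.
\]
Since $n_l^{C_0}\leq C(1+|N'|)^\Lambda$, this is at most $Cw(|N|)w(|N'|)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prescribe}]
Write $\psi=\Psi\circ u$ with $\Psi\in\cA$ real. Then $(\Psi,-\ell_0\Psi)\in\mathcal F$ by \eqref{eqn:module}. The operator $1+\mathcal E$ is invertible. By Lemma \ref{lem:quadratic} and the inverse function theorem, for small $\epsilon$ the equation
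\[
f+\mathcal Ef+\mathcal Q(f)=-2\epsilon\,(\Psi,-\ell_0\Psi)
\]
has a solution with $\norm f_{\mathcal F}=O(\epsilon)$. Take $y=y_f$.

We have $\Gamma^0(\chi_*,\chi_*)=G_0$, and $\Gamma^1(\chi_*,\chi_*)=-\ell_0G_0$ by Proposition \ref{prop:base}(1). So \eqref{eqn:expansion} gives
\[
G=G_0-2\epsilon\psi,\qquad(a\partial_a-\ell_0)G=-\ell_0(G_0-2\epsilon\psi)
\]
at $a^2\theta\theta^T$, where the derivative is taken with $y$ fixed. These are the two required identities.
\end{proof}

\section{Gradient flow dynamics: winding}\label{sect:winding}

It remains to find an admissible function whose gradient flow does not converge. The class $\cA$ can be arbitrarily close to quasianalytic, so we cannot use one explicit formula as in \cite{PdM}. We assemble the function from pieces whose amplitudes may decay arbitrarily fast.

\begin{lem}\label{lem:winding}
Let $d\geq3$. There is an admissible $\psi$ with the following properties. Every point of the circle $\{\theta_3=\dots=\theta_d=0\}$ is a local minimizer. For a nonempty open set of initial points, the limit set of $\dot\theta=-\nabla\psi$ is this whole circle.
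\end{lem}

\begin{proof}
Put $z=\theta_3^2+\dots+\theta_d^2$ and $\theta_1+i\theta_2=\sqrt{1-z}\,e^{i\varphi}$. If $\psi$ depends only on $(z,\varphi)$, its gradient flow satisfies
\[
\dot z=-4z(1-z)\,\partial_z\psi,\qquad\dot\varphi=-\frac{\partial_\varphi\psi}{1-z}.
\]
For $m\geq1$, let $I_m=[2^{-m-1},2^{-m}]$ and let $I_m'$ be its middle third. We choose real $A_m,H_m\in\cA$ on $\T$ with the following properties on $[0,1]$.
\begin{itemize}
\item $A_m\geq0$ is supported in the interior of $I_m$, and $A_m>1$ on $I_m'$.
\item $H_m$ vanishes near $0$, and $H_m'\geq0$ is supported in the open $|I_m|/10$-neighborhood of $I_m$.
\item $H_m'>|((1-z)A_m)'|$ on $I_m$, and $H_m'<|I_m'|$ on $I_m'$.
\end{itemize}
Smooth periodic functions with these properties exist: take $(1-z)A_m=2$ near $I_m'$, and then choose $H_m'$. The properties survive convolution with a sufficiently narrow $\zeta$ from Lemma \ref{lem:bump}.

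Set
\[
\psi=\sum_{m\geq1}\epsilon_m\Big(H_m(z)-(1-z)A_m(z)\cos\big(2\varphi-\tfrac{m\pi}2\big)\Big).
\]
The function $z$ is a sum of coordinates of $u(\theta)$. The function $(1-z)e^{2i\varphi}=(\theta_1+i\theta_2)^2$ is linear in $u(\theta)$, and the coordinates extend to elements of $\cA$ by the function $\iota$ of Lemma \ref{lem:Taylor}. So the $m$-th bracket is $\Psi_m\circ u$ for some real $\Psi_m\in\cA$. With $\epsilon_m=2^{-m}/\norm{\Psi_m}_{\cA_m}$, the function $\psi$ is admissible.

We have $\psi=0$ at $z=0$, and $\partial_z\psi>0$ for $0<z\leq1/2$. So the circle consists of local minimizers. A trajectory starting in the interior of $I_1$ has $z(t)\downarrow0$, and passes through all the $I_m$ in order.

While $z\in I_m$, the angle $v_m=2\varphi-m\pi/2$ satisfies $\dot v_m=-4\epsilon_mA_m(z)\sin v_m$. For $|v_m|<\pi$ this means
\[
\frac d{dt}\tan\frac{v_m}2=-4\epsilon_mA_m(z)\tan\frac{v_m}2 .
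\]
On $I_m'$ we have $|\dot z|\leq\partial_z\psi\leq2\epsilon_m|I_m'|$, so crossing $I_m'$ takes time at least $1/(2\epsilon_m)$. Hence the passage through $I_m$ multiplies $\tan(v_m/2)$ by a positive factor at most $e^{-2}$.

Now $e^{-2}\tan(3\pi/8)<\tan(\pi/8)$. So a trajectory which enters $I_m$ with $|v_m|<3\pi/4$ leaves it with $|v_m|<\pi/4$. It then enters $I_{m+1}$ with $|v_{m+1}|<3\pi/4$.

Start in the open set where $z$ is interior to $I_1$ and $|v_1|<\pi/4$. By induction, $|2\varphi-m\pi/2|<\pi/4$ when the trajectory leaves $I_m$, for every $m$. Thus $\varphi$ is unbounded while $z\to0$, and every point of the circle is a limit point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Sobolev} and of Theorem \ref{thm:Gaussian}, part 2]
In either case (G) or (S), apply Theorem \ref{thm:universal} to the function $\psi$ of Lemma \ref{lem:winding}. Take $\theta_0$ in the open set of that lemma. If $\Sigma(0)\in Sym^2_+$ is close enough to $a^2\theta_0\theta_0^T$, then $\theta_*(0)$ lies in the same open set. Since $\Sigma(t)$ is asymptotic to $a^2\theta_*(t)\theta_*(t)^T$, the flow winds. This proves Theorem \ref{thm:Sobolev}.

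For Theorem \ref{thm:Gaussian} we must supply a density. Let $p$ be the normalized convolution of $e^{-\phi(|x|)}$ with a smooth radial probability density supported in the unit ball. For $|x|\geq2$ and $|x'|\leq1$ we have $\frac14\phi(|x|)\leq\phi(|x-x'|)\leq4\phi(|x|)$. So $p\geq ce^{-4\phi(|x|)}$, while $p$ and each of its derivatives are $O(e^{-\phi(|x|)/4})$. Since $\phi$ grows at least linearly, $p$ is a radial Schwartz density with $\phi$-tails, and (G) holds.
\end{proof}

\section*{Postscript: comparison with earlier work}

\subsection*{Kernel learning}

The functional $\cJ$ and its first variation are studied in \cite{CLLR,LR1}. The stationary points of a diagonal version of the model are studied in \cite{RLJ}. These results are static. For the flow itself, the only convergence theorem we know is the subsequential one of \cite{LR2}. Our examples satisfy all of its hypotheses, so the subsequence cannot be removed from it. Theorem \ref{thm:Gaussian} identifies the extra tail hypothesis under which it can be removed for the Gaussian kernel.

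The winding targets are specially constructed, and we do not claim that they are typical. The vacua on the limit circle are only asserted to be local minimizers. For the Gaussian kernel, winding is a property of the population problem: with finitely many samples $J$ is analytic, so bounded trajectories converge.

\subsection*{Convergence and nonconvergence of gradient flows}

The deduction of convergence from a gradient inequality is due to {\L}ojasiewicz \cite{Loj}. It is widely used in optimization \cite{AMA} and in models of deep learning \cite{Isobe}. The quasianalytic inequality is due to Bierstone and Milman \cite{BM}. What Section \ref{sect:convergence} adds is the estimate which turns a tail bound on $X$ into a Denjoy--Carleman bound on $J$, including at degenerate $U$.

Lemma \ref{lem:winding} is a variant of the example of Palis and de Melo \cite{PdM}. Such examples have been transplanted to heat equations \cite{PR}, and recently to follow-the-regularized-leader dynamics \cite{APPS}. In those settings one may choose the nonlinearity or the objective. Here the kernel, the parameter $\lambda$ and the radial law of $X$ are given, and only the target is free.

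The last step in the proof of Theorem \ref{thm:universal} is an elementary case of asymptotic phase \cite{Fenichel}. The use of two components in quadrature to remove doubled frequencies from a quadratic term, as in the definition of $\chi_j$, is in the spirit of Nash's spirals \cite{Nash}.

\subsection*{Open problems}

\begin{itemize}
\item What is the threshold for $d=2$? Theorem \ref{thm:universal} holds there, but gradient flows on $\RP^1$ converge.
\item Can the flow fail to converge from almost every initial condition, or wind around a circle of global minimizers?
\item Does the integral $I(\phi)$ have an analogue for the population loss of 2-layer networks with an analytic activation function?
\end{itemize}

\end{document}
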